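# THE PRICE OF PRUNING: LOWER BOUNDS FOR CAUSAL OPTIMIZATION UNDER PARTIAL IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal optimization methods such as PAG-CBO discard interventions that are not needed to attain the optimum and experiment only on the rest. We show that the discarded interventions can be the only efficient experiments. For each $K$, $\epsilon$, and $\delta$, we construct two finite systems with a correct partial ancestral graph (PAG) and an exactly known, strictly positive, faithful observational distribution.

In the first, experiments record all observed variables. One experiment on variables that cannot affect the outcome yields an $\epsilon$-optimal action with probability $1-\delta$. Every valid procedure confined to possible ancestors of the outcome needs $\Omega(K\epsilon^{-2}\log(1/\delta))$ experiments in the worst case. In the second, experiments record only the outcome and the PAG has no bidirected edge. Either structural or response-based pruning raises the cost from $O(\log(K/\delta))$ to the same lower bound.

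Both upper bounds assume that one context variable cannot be manipulated. If it can, they increase by $O(\epsilon^{-2}\log(1/\delta))$, independently of $K$. Conversely, discarding non-ancestors costs nothing when only the outcome is recorded or the PAG has no bidirected edge.

## 1 Introduction

Causal knowledge is commonly used to shrink a search space before experimentation. Structural causal bandits retain the possibly-optimal minimal intervention sets (POMISs) (Lee & Bareinboim, 2018; 2019). This reduction is used in causal Bayesian optimization (Aglietti et al., 2020) and extends to Markov equivalence classes (Park et al., 2025). Bounds on unidentified effects can exclude further actions (Zhang & Bareinboim, 2017; Bellot, 2024). PAG-CBO (Anonymous, 2027) combines the two steps. It certifies an $\epsilon$-optimal recommendation and has a regret bound that depends only on the surviving actions.

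These results justify pruning as a restriction on what to *recommend*. The algorithms also use it to restrict what to *test*. We ask how much this second restriction can cost, allowing the learner any acquisition rule, any stopping rule, and exact knowledge of the observational distribution.

Suboptimal actions are known to be informative in bandits with an assumed parametric structure. Here no such structure is assumed, and the learner must be correct for every causal model compatible with the PAG and the data. Structural pruning also seems especially harmless, since its first step only removes interventions that have no effect on the outcome. We show that even this step can turn a problem solved by one experiment into one as hard as an unstructured $K$-armed bandit. Appendix A compares this result with earlier work.

Our contributions are the following.

**(i)** When experiments record all variables, we separate one experiment from $\Theta(K\epsilon^{-2}\log(1/\delta))$. On a PAG with $d+12$ variables, at most 64 targets suffice to preserve the optimum. Nevertheless, every graph-based rule retaining fewer than $2^d-1$ targets suffers this separation for some distribution.

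**(ii)** Under the outcome-only protocol of PAG-CBO, we separate $O(\log(K/\delta))$ experiments from $\Theta(K\epsilon^{-2}\log(1/\delta))$ on a ten-variable PAG. Each of the two pruning steps causes the loss by itself. In both (i) and (ii), one context variable is non-manipulable; allowing interventions on it adds $O(\epsilon^{-2}\log(1/\delta))$ to the smaller cost.

**(iii)** We bound the scope of these effects. Interventions on non-ancestors can help only with both a bidirected edge and feedback beyond the outcome. With binary outcome feedback, the loss from response-based pruning is at most exponential, after doubling the tolerance.

## 2 Problem Setup

We consider acyclic structural causal models (SCMs) on finite-valued observed variables $\mathbf V$, with outcome $Y\in\{0,1\}$. The exogenous *sources* are mutually independent, and a source may feed several variables. An equation may ignore some of its arguments. A PAG $\mathcal G$ represents a Markov equivalence class of maximal ancestral graphs (MAGs). As in Anonymous (2027), $\mathbb M(\mathcal G,p)$ contains all SCMs with observational law $p$ whose MAG lies in that class.

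**Assumption 1 (Known PAG and distribution).** *The learner knows $\mathcal G$ and a strictly positive $p$. The true model belongs to $\mathbb M(\mathcal G,p)$, and there is no selection bias.*

In our examples $p$ is also *faithful*: its conditional independences are exactly those encoded by $\mathcal G$.

**Interventions and objective.** Let $\mathbb X\subseteq\mathbf V\setminus\{Y\}$ be the manipulable variables. The set $\mathbb A_0$ contains all hard interventions on subsets of $\mathbb X$, including the empty intervention. We minimize $f(a)=\mathbb E[Y\mid\mathrm{do}(a)]$. An action is $\epsilon$-optimal if its response is at most $\min_{\mathbb A_0}f+\epsilon$.

**Experiments and cost.** A procedure adaptively selects actions from a set $\mathcal E\subseteq\mathbb A_0$, possibly at random. Each experiment uses one fresh unit. It returns $Y$ under *outcome feedback* and $\mathbf V$ under *full feedback*. The procedure may recommend any action in $\mathbb A_0$.

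It is *valid* if, in every model of $\mathbb M(\mathcal G,p)$, it stops almost surely and its recommendation is $\epsilon$-optimal with probability at least $1-\delta$. Define

$$
N_Y(\mathcal E)=\inf_{\text{valid procedures}}\ \sup_{M\in\mathbb M(\mathcal G,p)}\mathbb E_M[\text{number of experiments}]
$$

for outcome feedback, and define $N_{\mathbf V}(\mathcal E)$ likewise for full feedback. Lower bounds on these costs also apply to learners with a finite observational sample, which can be simulated from $p$.

**Pruning.** A *possible ancestor* of $Y$ has a path to $Y$ in $\mathcal G$ with no arrowhead pointing backward. Let $\mathbb A_{\rm an}$ contain the actions that set only possible ancestors. *Structural pruning* keeps the minimal targets that can be strictly best in some model, and so keeps a subset of $\mathbb A_{\rm an}$. *Response-based pruning* removes an action if its lower bound exceeds another action's upper bound by more than $\epsilon$. We take these to be the sharp bounds over $\mathbb M(\mathcal G,p)$.

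Throughout, $K\ge2$, $0<\epsilon,\delta\le1/8$, $[K]=\{1,\dots,K\}$, and

$$
\Phi=\frac{K-1}{128\,\epsilon^2}\ln\frac1{4\delta}.
$$

## 3 The Price of Pruning: Constructions and Guarantees

Each construction gives models $M_0,M_1,\dots,M_K$ with one observational law. These models supply the lower bounds. The upper bounds hold over the whole class $\mathbb M(\mathcal G,p)$.

### 3.1 Graphs, outcome, and positivity

For $d\ge1$, the graph $\mathcal H_d$ has variables $\mathbf W=\{W_1,\dots,W_d\}$ and twelve others. Its directed edges are

$$
\begin{gathered}
Z\to X,\quad Z\to W_i,\quad X\to B,\quad W_i\to C,\quad J_1\to R_1,\quad J_2\to R_2,\\
Q\to A,\qquad X,A,B\to D,\qquad Q,D\to Y.
\end{gathered}
$$

Bidirected edges join $A$ to each of $X,W_1,\dots,W_d,R_2$. They also join every two of $A,B,C,R_1$.

The graph $\mathcal H_0$ is the ten-variable directed acyclic graph (DAG)

$$
Q,Z_1\to H,\qquad H,T\to F,\qquad Z_2,Z_3\to X,\qquad F,X\to D,\qquad Q,D\to Y.
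$$

For $d\ge0$, let $\mathcal G_d$ be the PAG of $\mathcal H_d$.

**Outcome.** In both constructions, the two-valued context $Q$ copies a uniform source $Q^\circ$ that also feeds $Y$. We set

$$
Y=\mathbf 1\{D\ne Q\}+\mathbf 1\{Q\ne Q^\circ\}\pmod 2. \tag{1}
$$

The goal is therefore to make $D$ match $Q$ without setting $Q$. Setting $Q$ makes $Y$ a fair coin.

**Positivity and faithfulness.** We state ideal equations below and perturb them as follows. Fix an SCM $M^\circ$ with graph $\mathcal H_d$, the same alphabets, separate sources, and a strictly positive faithful law. One exists by Meek (1995), applied to the DAG with one latent variable per bidirected edge.

Give each observed variable an independent *switch* that is on with probability $\eta$. When its switch is on, the variable uses its equation from $M^\circ$, evaluated at its actual parent values. Switches are private unless stated otherwise.

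The resulting law $p_\eta$ is strictly positive for $\eta>0$. Its entries are polynomials in $\eta$, and $p_1$ is faithful. There are finitely many conditional independences, each given by polynomial equations. Hence $p_\eta$ is faithful for all but finitely many $\eta$. We take $p=p_\eta$ for a sufficiently small such $\eta$.

### 3.2 An informative intervention on non-ancestors

Fix a nonempty $\mathbb S\subseteq\mathbf W$. Put $\gamma=\min\{\epsilon/8,\delta/4\}$ and $\tau=\gamma/(d+1)$. A *triple* is an element $v=(v_1,v_2,v_3)$ of $(\mathbb F_2^K)^3$, and $\Sigma v=v_1+v_2+v_3$. Bits and triples are added modulo two.

The unknown parameter is $\lambda\in\mathbb F_2^K$. It equals $0$ in $M_0$ and the unit vector $e_x$ in $M_x$. The sources are as follows.

- $X$ and $A$ share the switch of $X$ and a value $X^\circ$. This value is $0$ with probability $1-\tau$ and otherwise uniform on $[K]$.
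- $W_i$ and $A$ share the switch of $W_i$ and a triple $W_i^\circ$. For $W_i\notin\mathbb S$, it is uniform. For $W_i\in\mathbb S$, it is $0$ with probability $\tau$ and otherwise a fixed nonzero triple.
- $A,B,C,R_1$ share independent triples $\mu,c,\kappa$. Here $c$ and $\kappa$ are uniform, and $\mu$ is uniform subject to $\Sigma\mu=\lambda$.
- $A$ and $R_2$ share an independent copy $\mu'$ of $\mu$.
- $B$ has a private bit $\omega$ with $\Pr(\omega=1)=1/2+2\epsilon$.

The variables $Q,Z$ are fair bits, and $J_1,J_2$ are uniform on $\{1,2,3\}$. Let $\pi=\sum_{W_i\notin\mathbb S}W_i^\circ$. Call a unit *typical* if $X^\circ=0$, every $W_i\in\mathbb S$ has $W_i^\circ\ne0$, and the switches of $X$ and $\mathbf W$ are off. The ideal equations are $X=X^\circ$, $W_i=W_i^\circ$, and

$$
\begin{aligned}
R_1&=(\mu_{J_1},c_{J_1},\kappa_{J_1}),\qquad R_2=\mu'_{J_2},\\
A=(A^1,A^2,A^3,A^4)&=\big(\mu+\mu',\ \kappa+\pi,\ (\mu+c)\mathbf 1\{\text{typical}\},\ Q\big),\\
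C&=(c+\kappa)\mathbf 1\{W_{\mathbb S}=0\},\\
B&=(\Sigma c)_x+\omega\quad\text{if }X=x\in[K],\\
D&=A^4+(\Sigma A^3)_x+B\quad\text{if }X=x\in[K].
\end{aligned}\tag{2}
$$

If $X=0$, then $B=0$ and $D$ is a fair bit.

On a typical unit, $\mathrm{do}(X=x)$ gives $Y=\lambda_x+\omega$, a noisy reading of one coordinate. The action $a^\dagger=\mathrm{do}(W_{\mathbb S}=0)$ instead exposes the whole vector through

$$
\widehat\lambda=\Sigma\Big(A^3+C+A^2+\sum_{W_i\notin\mathbb S}W_i\Big). \tag{3}
$$

The difficulty is to make equation 3 reliable in *every* compatible model. The variables $R_1$ and $R_2$ do this by checking individual entries of the triples in the observational data. Together they reveal at most two of the three shares of $\lambda$. Their checks force $\lambda$ to be a function of each of two independent groups of sources, and hence to be nearly constant across units.

Let $\mathcal P_{\mathbb S}$ contain the actions whose restriction to $\mathbf W$ is exactly $a^\dagger$.

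### 3.3 Informative probes under outcome feedback

On $\mathcal H_0$, let $T,Z_1,Z_2,Z_3$ be bits, and use the alphabets

$$
\begin{gathered}
Q,H\in\{\pm1\},\qquad D\in\{\pm1,\bot\},\\
F\in\{0,\pm e_1,\dots,\pm e_K\}\subset\mathbb R^K,\qquad X\in\{0,\pm e_1,\dots,\pm e_K\}\cup\{\pm1\}^K.
\end{gathered}
$$

Ideally, the $Z_i$ are fair bits, $H=Q$, $T=0$, and $X=0$. The switch of $T$ also feeds $F$. In $M_0$, we set $F=0$. In $M_x$, we set $F=He_x$ if $T=1$ and the switch of $T$ is off, and $F=0$ otherwise. The first case never occurs without intervention, so all these models have the same observational law.

If $X\notin\{\pm1\}^K$, then $D$ is a random sign with mean $4\epsilon\langle X,F\rangle$. If $X\in\{\pm1\}^K$, then $D=\bot$ with probability $3/4+\langle X,F\rangle/4$, and otherwise $D$ is a fair sign. Thus

$$
\Pr(D\ne Q\mid Q,X,F)=
\begin{cases}
\frac12-2\epsilon Q\langle X,F\rangle,&X\notin\{\pm1\}^K,\\[2pt]
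\frac78+\frac18\langle X,F\rangle,&X\in\{\pm1\}^K.
\end{cases}\tag{4}
$$

A *probe* is an action that sets $H$, sets $X$ to a value in $\{\pm1\}^K$, and leaves $Q$ and $D$ unset. Let $\mathcal P$ be the set of probes. Setting $H$ cuts the link that makes upstream interventions worthwhile. It also stops the signal in the second line of equation 4 from averaging to zero.

### 3.4 Theoretical guarantees

All implied constants below are absolute.

**Theorem 1 (One experiment on non-ancestors).** *Fix $d\ge1$ and a nonempty $\mathbb S\subseteq\mathbf W$. No member of $\mathbf W$ is a possible ancestor of $Y$ in $\mathcal G_d$. There is a strictly positive faithful $p$, depending on $(d,\mathbb S,K,\epsilon,\delta)$, such that for $\mathbb X=\mathbf V\setminus\{Q,Y\}$,*

$$
N_{\mathbf V}(\{a^\dagger\})\le1,\qquad \Phi\le N_{\mathbf V}(\mathbb A_0\setminus\mathcal P_{\mathbb S})\le N_Y(\mathbb A_{\rm an})=O(\Phi).
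$$

*For $\mathbb X=\mathbf V\setminus\{Y\}$, the second chain still holds, and $N_{\mathbf V}(\mathbb A_0)=O(\epsilon^{-2}\log(1/\delta))$.*

The lower bound permits full feedback, so recording more variables does not repair the loss.

**Corollary 1 (Exponentially many necessary targets).** *Suppose a rule selects intervention targets without using $p$ and retains fewer than $2^d-1$ targets on $\mathcal G_d$. Then, for some distribution from Theorem 1, the retained actions have full-feedback cost at least $\Phi$. By contrast, the at most 64 admissible subsets of $\{Z,X,A,B,Q,D\}$ preserve the optimum in every model.*

**Theorem 2 (Exponential loss under outcome feedback).** *The PAG $\mathcal G_0$ has no bidirected edge. There is a strictly positive faithful $p$, depending on $(K,\epsilon,\delta)$, for which structural pruning and response-based pruning each remove every probe. For $\mathbb X=\mathbf V\setminus\{Q,Y\}$,*

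$$
N_Y(\mathcal P)=O(\log(K/\delta)),\qquad \Phi\le N_Y(\mathbb A_0\setminus\mathcal P)=O(\Phi).
$$

*For $\mathbb X=\mathbf V\setminus\{Y\}$, the second chain still holds, and $N_Y(\mathbb A_0)=O(\log K+\epsilon^{-2}\log(1/\delta))$.*

Theorem 2 is consistent with the guarantees of PAG-CBO. It shows that no change of surrogate, acquisition rule, or certificate can recover the lost efficiency while experiments remain confined to surviving actions.

**Limits of the separation.** Both special features of Theorem 1, full feedback and bidirected edges, are necessary.

**Theorem 3 (When non-ancestors can be discarded).** *Under Assumption 1, $N_Y(\mathbb A_{\rm an})=N_Y(\mathbb A_0)$. If $\mathcal G$ has no bidirected edge, then also $N_{\mathbf V}(\mathbb A_{\rm an})=N_{\mathbf V}(\mathbb A_0)$.*

**Proposition 1 (At most exponential loss).** *Under Assumption 1, suppose $\mathcal E$ contains every action that is $\epsilon$-optimal in some compatible model, as it does after response-based pruning alone. Put $n=N_Y(\mathbb A_0)$. Then $O(16^n\epsilon^{-2}\log^2(1/\delta))$ binary outcomes from $\mathcal E$ suffice to find a $2\epsilon$-optimal action with probability $1-\delta$.*

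## Conclusion and Future Work

Preserving the optimal action does not preserve the cost of finding it. Under a correct PAG, the experiments worth running may all have been pruned, and they need not affect the outcome at all. An optimizer that aims at the best cost for each observational distribution must therefore choose its experiments separately from its candidate recommendations.

The examples are worst-case constructions. They use alphabets exponential in $K$ and some very small cell probabilities, and their upper bounds assume that $p$ is known. We do not bound the observational sample needed to exploit them. We also leave open the price of POMIS pruning under full feedback when the PAG has no bidirected edge.

## Appendix A: Closest Related Work

**Informative suboptimal actions.** Linear bandits can require sampling clearly suboptimal arms (Soare et al., 2014; Lattimore & Szepesvári, 2017). In general function classes, such arms can encode the optimum (Amin et al., 2011). The probes of Theorem 2 use this known mechanism. Our contribution there is to obtain it from the unrestricted model class of a PAG, with every efficient experiment on a structurally dominated target. The change-of-measure step in both lower bounds is standard (Mannor & Tsitsiklis, 2004; Kaufmann et al., 2016).

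**Information across interventions.** Lattimore et al. (2016) use full feedback to evaluate many interventions from one sample. Maringgele & Etesami (2026) select experiments to tighten causal bounds. The complete algorithm for point identification from surrogate experiments discards non-ancestors of the outcome (Bareinboim & Pearl, 2012). Theorem 1 shows that this reduction can lose an unbounded factor in optimization at a fixed positive, faithful distribution. We know of no earlier separation of this kind.

**Hidden consistency checks.** Checking a few shares of a secret through parties that cannot communicate comes from zero-knowledge proofs (Ben-Or et al., 1988; Ishai et al., 2007). Using agreement to restrict which independent sources a variable depends on is familiar from network correlations (Fritz, 2012). Section 3.2 adapts these ideas so that the secret also stays hidden under interventions.

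## Appendix B: Proofs

We write $o(1)$ for a quantity that vanishes as $\eta\to0$ with the other parameters fixed. All such terms are uniform over actions and over models in $\mathbb M(\mathcal G_d,p_\eta)$.

We use the following published facts.

- **(F1)** Two variables are adjacent in the induced MAG exactly when an *inducing path* joins them. This is a path whose observed interior vertices are colliders and whose colliders are ancestors of an endpoint (Richardson & Spirtes, 2002).
- **(F2)** MAGs are Markov equivalent exactly when they have the same adjacencies, the same unshielded colliders, and the same collider status on common discriminating paths. In the last two cases, the vertex is a collider exactly when it lies outside any given set that separates the endpoints (Spirtes & Richardson, 1996).
- **(F3)** Suppose a MAG contains $v\to w$ and an edge from $u$ with an arrowhead at $v$, where $u$ and $w$ are nonadjacent. Then $v$ and $w$ share no source in any SCM inducing it (Zhang, 2008).
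- **(F4)** Among $k$ arms with outcomes in $[0,1]$, median elimination finds an $\epsilon$-optimal arm with probability $1-\delta$ using $O(k\epsilon^{-2}\log(1/\delta))$ outcomes (Even-Dar et al., 2006).

### B.1 What the PAGs imply

A *root* is a vertex with no incident arrowhead pointing at it.

We first check that the constructed models have the stated PAGs. The graph $\mathcal H_d$ is ancestral. For $d\ge1$, each of $D,Y$ is separated from its non-neighbors by its parents. An inducing path between two other vertices can have interior vertices only in $\{X\}\cup\mathbf W$. A collider at such a vertex $V$ has the form $Z\to V\leftrightarrow A$, so the endpoints would be $Z$ and $A$. But $V$ is an ancestor of neither. Hence $\mathcal H_d$ is a MAG, as is the DAG $\mathcal H_0$.

Our models add a source shared by $Q,Y$ and, for $d=0$, one shared by $T,F$. Each addition gives a root its only arrowhead, parallel to an existing directed edge. The root cannot become a collider, and the directed edge can replace the new edge in any path. The MAG is therefore unchanged.

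**Lemma 1.** *In every SCM with PAG $\mathcal G_d$, $d\ge0$:*

1. *The observed parents of each variable are among its parents in $\mathcal H_d$.*
2. *Two variables share a source only if $\mathcal H_d$ joins them by a bidirected edge or by an edge out of a root.*
3. *$Q$ does not share sources with both of its children in $\mathcal H_d$.*

*Moreover, every arrowhead of $\mathcal H_d$ appears in $\mathcal G_d$.*

*Proof.* Every arrowhead of $\mathcal H_0$ lies in an unshielded collider and is invariant by (F2). The same holds in $\mathcal H_d$ for $d\ge1$, except for the arrowheads at $D$ and those at $B$ and $C$ on their edges to $A$.

Each edge $v\to w$ out of a non-root lies in an unshielded noncollider $(u,v,w)$ with an arrowhead at $v$ from $u$. For $d\ge1$, take these triples in order:

$$
(Z,X,B),\ (Z,W_i,C),\ (Z,X,D),\ (Q,A,D),\ (R_1,B,D),\ (X,D,Y).
$$

For $d=0$, take $(Q,H,F)$, $(T,F,D)$, $(Z_2,X,D)$, and $(X,D,Y)$. In each triple the arrowhead at $v$ is already invariant. Hence $v\to w$ is invariant, and it is unconfounded by (F3).

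Finally, $B\to A$ would make $X$ an ancestor of $A$, contradicting $X\leftrightarrow A$. The same argument with $W_1$ excludes $C\to A$. All arrowheads are thus invariant. A parent relation or a shared source implies adjacency, so parts 1 and 2 follow.

The children of $Q$ are separated by $\{Q,D\}$. Sharing sources with both would open a path between them given this set, which proves part 3. ∎

In particular, for $d\ge1$ the possible ancestors of $Y$ other than itself are $Z,X,A,B,Q,D$.

**Lemma 2.** *Let $M\in\mathbb M(\mathcal G_d,p)$, with $p$ from Section 3.*

1. *The response of an action that sets $Q=q$ is a mixture of the responses of the actions $\mathrm{do}(Q=q,D=u)$.*
2. *If $a$ leaves $Q$ unset, then $f(a)=\Pr_a(D\ne Q)+o(1)$.*
3. *If $a$ leaves $D$ unset, then $D$ follows its ideal conditional law up to $o(1)$, given all its non-descendants.*

*Proof.* The sources of $Y$ feed at most $Q$ and $Y$. When $Q$ is set, they are independent of $D$. This gives part 1.

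If $Y$ shares no source with $Q$, its sources are independent of $(Q,D)$. Otherwise, by Lemma 1, the sources feeding $Q$ or $Y$ feed nothing else. In either case, the sources of $Y$ are independent of $D$ given $Q$, under every action leaving $Q$ unset. Hence $f(a)=\mathbb E_a[p(Y=1\mid Q,D)]$.

In the constructed models, $Q^\circ=Q$ with conditional probability $1-o(1)$ given any value of $(Q,D)$. Therefore $p(Y=1\mid q,u)=\mathbf 1\{u\ne q\}+o(1)$, which gives part 2.

The variable $D$ shares no source with any other variable. By positivity, its kernel equals its observational kernel at every parent value. That kernel is within $\eta$ of the ideal one, which gives part 3. ∎

### B.2 A common lower bound

Write $P_x^a$ for the law of the feedback from action $a$ in $M_x$.

**Lemma 3.** *Suppose $M_0,\dots,M_K\in\mathbb M(\mathcal G,p)$, and the $\epsilon$-optimal sets of $M_1,\dots,M_K$ are pairwise disjoint. Suppose also that*

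$$
\sum_{x=1}^K\mathrm{KL}(P_0^a\,\|\,P_x^a)\le64\epsilon^2\qquad\text{for every }a\in\mathcal E.
$$

*Then every valid procedure on $\mathcal E$ uses at least $\Phi$ experiments in expectation under $M_0$.*

*Proof.* Let $E_x$ be the event that the recommendation is $\epsilon$-optimal in $M_x$, and let $n_a$ count the uses of $a$. The chain rule and data processing give

$$
\sum_a\mathbb E_0[n_a]\,\mathrm{KL}(P_0^a\|P_x^a)\ge\mathrm{kl}\big(\Pr\nolimits_0(E_x),\Pr\nolimits_x(E_x)\big),
$$

where $\mathrm{kl}$ is binary relative entropy (Kaufmann et al., 2016, Lemma 1). The events $E_x$ are disjoint, so at least $K-1$ of them have $\Pr_0(E_x)\le1/2$. For each of these, the right side is at least $\mathrm{kl}(1/2,1-\delta)\ge\frac12\ln\frac1{4\delta}$. Summing over $x$ proves the claim. ∎

### B.3 Proof of Theorem 1 and Corollary 1

**Step 1: Actions outside $\mathcal P_{\mathbb S}$ reveal at most one noisy bit.** Fix $a\notin\mathcal P_{\mathbb S}$ and $x\in[K]$. We transform the sources of $M_0$ without changing any observed value under $a$.

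Let $l$ be the least index in $\{1,2,3\}$ that differs from the values of $J_1,J_2$ under $a$. Let $\Delta$ be the triple with $e_x$ in position $l$ and zeros elsewhere. Add $\Delta$ to $\mu$ and $\mu'$. On typical units, also do the following.

- Add $\Delta$ to $c$.
- If $a$ sets a variable in $\mathbf W\setminus\mathbb S$, take the first such $W_i$ and add $\Delta$ to both $W_i^\circ$ and $\kappa$.
- If $a$ sets $X=x$, flip $\omega$.

The transformation preserves $l$, typicality, and the observed values of $X$ and $\mathbf W$. By equation 2, it also preserves the ideal values of $A,R_1,R_2$. On atypical units it changes no input of $B$ or $C$.

Consider a typical unit. Then $X=0$ unless $X$ is set. The bit $(\Sigma c)_{x'}$ changes only for $x'=x$, where the flip of $\omega$ cancels it. Thus the ideal value of $B$ is preserved.

On a typical unit, $W_{\mathbb S}=0$ only if $a$ sets all of $\mathbb S$ to zero. Since $a\notin\mathcal P_{\mathbb S}$, it then also sets a variable in $\mathbf W\setminus\mathbb S$. Both $c$ and $\kappa$ are shifted, so the ideal value of $C$ is preserved.

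The switches and the sources of $M^\circ$ are untouched. Induction along the causal order now shows that every observed value is preserved.

The index $l$ and typicality depend only on untouched sources, and translations preserve uniform laws. The transformed sources therefore have their law in $M_x$, apart from the possible flip of $\omega$. By data processing, under full feedback,

$$
\mathrm{KL}(P_0^a\|P_x^a)\le\mathbf 1\{a\text{ sets }X=x\}\cdot4\epsilon\ln\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2\,\mathbf 1\{a\text{ sets }X=x\}. \tag{5}
$$

Taking $a$ to be the empty intervention shows that $M_0,\dots,M_K$ have exactly the same observational law $p$.

**Step 2: Every compatible model has an almost constant secret.** Fix an arbitrary $M\in\mathbb M(\mathcal G_d,p)$. Let $B(x)$ and $C(w)$ denote potential responses.

Let $\Xi$ collect the sources that feed a variable outside $\{J_1,R_1,J_2,R_2\}$. By Lemma 1, $\Xi$ feeds neither $J_i$, and each remaining source feeds only one pair $\{J_i,R_i\}$.

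Given $\Xi$, draw entries $R_i(j)$ independently, each from the conditional law of $R_i$ given $\Xi$ and $J_i=j$. Replacing $R_i$ by $R_i(J_i)$ preserves $p$ and affects no other variable. By Lemma 1, these tables satisfy three independences:

- **(I1)** $R_1(\cdot)$ and $R_2(\cdot)$ are independent.
- **(I2)** $(B(\cdot),C(\cdot),R_1(\cdot))$ is independent of the sources feeding $Z,X,\mathbf W$.
- **(I3)** $(J_1,J_2)$ is independent of $\Xi$ and the tables jointly.

In this model, *define* $(\mu_j,c_j,\kappa_j)=R_1(j)$ and $\mu'_j=R_2(j)$. Use the observational values to define $\pi=\sum_{W_i\notin\mathbb S}W_i$. Call a unit typical if its observational values satisfy $X=0$ and $W_i\ne0$ for all $W_i\in\mathbb S$. This event has probability at least $1-\gamma-o(1)$.

With probability $1-o(1)$,

$$
A^1=\mu+\mu',\quad\Sigma A^1=0,\quad A^2=\kappa+\pi,\quad A^3=(\mu+c)\mathbf 1\{\text{typical}\},\quad A^4=Q. \tag{6}
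$$

Indeed, the second and fifth identities are observable and hold almost surely under the ideal law $p_0$. The $j$th component of each other identity is observable when $J_1=J_2=j$, and it holds almost surely there under $p_0$. By (I3), this conditioning can be removed.

Similarly, with probability $1-o(1)$,

$$
C(w)=c+\kappa\qquad\text{for every }w\text{ with }w_{\mathbb S}=0. \tag{7}
$$

To see this, condition on $\mathbf W=w$ and $J_1=j$, an event of positive $p_0$-probability on which the $j$th component is observable. Remove the conditioning by (I2) and (I3), and take a finite union bound.

Equation 6 gives $\Sigma\mu=\Sigma\mu'$ with probability $1-o(1)$. By (I1),

$$
\max_v\Pr(\Sigma\mu=v)\ge\sum_v\Pr(\Sigma\mu=v)\Pr(\Sigma\mu'=v)=1-o(1).
$$

Hence there is a nonrandom $\lambda^M\in\mathbb F_2^K$ with $\Pr(\Sigma\mu=\lambda^M)=1-o(1)$.

The action $a^\dagger$ leaves $A$ and $\mathbf W\setminus\mathbb S$ unchanged. Substituting equations 6 and 7 into equation 3 gives

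$$
\Pr\nolimits_{a^\dagger}(\widehat\lambda=\lambda^M)\ge1-\gamma-o(1)\ge1-\delta/2. \tag{8}
$$

**Step 3: The secret determines a near-optimal action.** Put $\omega_x=B(x)+(\Sigma c)_x$. By (I2), the law of $((\Sigma c)_x,\omega_x)$ is unchanged by conditioning on $X=x$ and $\mathbf W=0$. This event has positive $p_0$-probability. On it, $c=C+A^2$ with probability $1-o(1)$, so the pair is observable up to that error. Comparing with $p_0$ gives

$$
\Pr((\Sigma c)_x=1)=\tfrac12+o(1),\qquad\Pr(\omega_x=1)=\tfrac12+2\epsilon+o(1).
$$

Consider an action $a$ that leaves $Q$ unset. If it sets $A$ or $D$, then $D$ is independent of $Q$, and $f(a)=1/2+o(1)$.

Otherwise, let $\widetilde X$ be the value of $X$ under $a$. By (I2), it is independent of $c$ and the $\omega_x$. By Lemma 2 and equation 6, outside an event of probability $\gamma+o(1)$,

$$
D+Q=\begin{cases}
\text{an independent fair bit},&\widetilde X=0,\\
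\lambda^M_x+\omega_x,&\widetilde X=x\text{ and }B\text{ is unset},\\
\lambda^M_x+(\Sigma c)_x+b,&\widetilde X=x\text{ and }B\text{ is set to }b.
\end{cases}\tag{9}
$$

Let $\phi=\frac12-2\epsilon\mathbf 1\{\lambda^M\ne0\}$. Every action leaving $Q$ unset has response at least $\phi-\gamma-o(1)$. If $\lambda_x^M=1$, then $\mathrm{do}(X=x)$ has response at most $\phi+\gamma+o(1)$. If $\lambda^M=0$, the same holds for $\mathrm{do}(D=0)$. For small $\eta$, the indicated action is therefore within $\epsilon/2$ of the best action leaving $Q$ unset.

**Step 4: Upper bounds.** Perform $a^\dagger$ once and choose the action indicated by $\widehat\lambda$. If $Q$ is non-manipulable, this is valid by equation 8.

If $Q$ is manipulable, Lemma 2 shows that this action and the four actions setting exactly $Q,D$ include an $\epsilon/2$-optimal one, with probability at least $1-\delta/2$. Apply (F4) to these five actions with parameters $(\epsilon/2,\delta/2)$.

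Without $a^\dagger$, apply (F4) to all actions $\mathrm{do}(X=x)$, to $\mathrm{do}(D=0)$, and to those four actions when admissible. This gives $N_Y(\mathbb A_{\rm an})=O(\Phi)$. The middle inequality of the theorem holds because $\mathbb A_{\rm an}\subseteq\mathbb A_0\setminus\mathcal P_{\mathbb S}$ and full feedback includes $Y$.

**Step 5: Lower bound.** In $M_x$, the action $\mathrm{do}(X=x)$ has response at most $\frac12-2\epsilon+\gamma+o(1)$. Any action that does not set $X=x$ has response at least $\frac12-\gamma-o(1)$. For actions setting $Q$, this follows from equation 1. For the others it follows as in Step 3, since $\widetilde X\ne x$ on typical units.

As $\gamma\le\epsilon/8$, every $\epsilon$-optimal action of $M_x$ sets $X=x$. These sets of actions are pairwise disjoint. Lemma 3 and equation 5 complete the proof. ∎

*Proof of Corollary 1.* Some nonempty $\mathbb S\subseteq\mathbf W$ is not the intersection of $\mathbf W$ with any retained target. The retained actions then avoid $\mathcal P_{\mathbb S}$, and Theorem 1 applies. The last claim follows from the list of possible ancestors after Lemma 1. ∎

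### B.4 Proof of Theorem 2

The class of $\mathcal G_0$ contains a DAG, so $\mathcal G_0$ has no bidirected edge. By Lemma 1, the groups $\{Q,Z_1,H\}$, $\{T,F\}$, and $\{Z_2,Z_3,X\}$ have disjoint sources in every model with this PAG.

**Probes are pruned.** When $H$ is set, $D$ is independent of the sources of $Q$ and $Y$. A probe's response is therefore a mixture of the responses of the actions $\mathrm{do}(D=u)$. This holds for every SCM with PAG $\mathcal G_0$. Thus a probe's target is never strictly better than $\{D\}$, and structural pruning removes it.

By Lemma 2 and equation 4, every probe has response at least $3/4-o(1)$ in every compatible model. The action $\mathrm{do}(D=1)$ has response $1/2+o(1)$. Since $\epsilon\le1/8$, response-based pruning also removes every probe.

**Responses in an arbitrary compatible model.** Let $F(t,h)$ be the potential response of $F$. Put

$$
m(h)=\mathbb E F(1,h),\qquad\theta=\tfrac12\big(m(1)-m(-1)\big).
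$$

Consider an action that leaves $Q$ unset. There are three cases for $\mathbb E[QF]$.

- If $F$ is set, then $\mathbb E[QF]=o(1)$.
- If $F$ is unset and $T$ is not set to $1$, then again $\mathbb E[QF]=o(1)$. Indeed, for both $h$, $\Pr(T=0,F(0,h)=0)=p(T=0,F=0\mid H=h)=1-o(1)$.
- If $F$ is unset and $T$ is set to $1$, independence gives $\mathbb E[QF]=\mathbb E[Qm(H)]=\mathbb E[QH]\,\theta+o(1)$.

The variable $X$ is independent of $(Q,F)$, and setting $D$ gives response at least $1/2-o(1)$. By equation 4, every action leaving $Q$ unset thus has response at least $\frac12-2\epsilon\|\theta\|_\infty-o(1)$. For $u\in\{\pm e_1,\dots,\pm e_K\}$,

$$
f(\mathrm{do}(T=1,X=u))=\tfrac12-2\epsilon\langle u,\theta\rangle+o(1), \tag{10}
$$

because $H=Q$ with probability $1-o(1)$ under this action.

**Upper bounds.** Draw $h\in\{\pm1\}$ and $\sigma\in\{\pm1\}^K$ independently and uniformly. Perform the probe $\mathrm{do}(T=1,H=h,X=\sigma)$. Its mean is $\frac78+\frac18\langle\sigma,m(h)\rangle+o(1)$, so

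$$
\mathbb E[8hY\sigma]=\theta+o(1).
$$

Average $\lceil2^{15}\ln(4K/\delta)\rceil$ independent copies of $8hY\sigma$ to obtain $\widehat\theta$. Each coordinate lies in $[-8,8]$. Hoeffding's inequality gives $\|\widehat\theta-\theta\|_\infty\le1/16+o(1)$ with probability at least $1-\delta/2$.

Choose $u$ in equation 10 to maximize $\langle u,\widehat\theta\rangle$. Its response is then within $\epsilon/4+o(1)\le\epsilon/2$ of the best action leaving $Q$ unset.

If $Q$ is manipulable, apply (F4) with parameters $(\epsilon/2,\delta/2)$ to this action and the six actions setting exactly $Q,D$. Without probes, apply (F4) to all $2K$ actions in equation 10, together with those six when admissible. This costs $O(\Phi)$.

**Lower bound.** In $M_x$, we have $\theta=e_x+o(1)$, so the optimum is at most $\frac12-2\epsilon+o(1)$. By equations 1 and 4, every action that does not set $X=\pm e_x$ has response at least $\frac12-o(1)$. The $\epsilon$-optimal sets of $M_1,\dots,M_K$ are therefore disjoint.

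Fix $a\notin\mathcal P$ and compare its outcome laws in $M_0$ and $M_x$. If $a$ sets $F$ or $D$, the laws are identical. Otherwise one of the following holds.

- The action sets $Q$. Both means are $1/2+o(1)$.
- It leaves $Q$ unset and sets $X\in\{\pm1\}^K$. As it is not a probe, $H$ is unset and $\mathbb EF=o(1)$. Both means are $7/8+o(1)$.
- Neither case applies. Both means lie in $[1/4-o(1),3/4+o(1)]$, and they differ by at most $2\epsilon\mathbf 1\{a\text{ sets }X=\pm e_x\}+o(1)$.

Using $\mathrm{kl}(r,s)\le(r-s)^2/(s(1-s))$, we obtain

$$
\sum_x\mathrm{KL}(P_0^a\|P_x^a)\le\tfrac{64}3\epsilon^2+o(1)\le64\epsilon^2.
$$

Lemma 3 completes the proof. ∎

### B.5 Proof of Theorem 3

Let $\mathbf U$ consist of $Y$ and its possible ancestors. It is closed under taking parents in every compatible model. Restricting an action to $\mathbf U$ therefore leaves the law of $\mathbf U$ unchanged. This proves the claim for outcome feedback.

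A PAG without bidirected edges represents a class that contains a DAG $\mathcal D$ (Evans, 2023, Proposition 4.1). Given $M\in\mathbb M(\mathcal G,p)$, form $M'$ by keeping the equations of $\mathbf U$. Generate each other variable from $p(v\mid\mathrm{pa}_{\mathcal D}(v))$ with private noise. Since $p$ factorizes over $\mathcal D$ and $\mathbf U$ is ancestral, $M'$ has observational law $p$. It also has the same responses as $M$.

We check that $M'$ has PAG $\mathcal G$. Order $\mathcal D$ topologically with $\mathbf U$ first. In the graph of $M'$, each variable is separated from its other predecessors by its parents in $\mathcal D$. Inside $\mathbf U$ this is inherited from $M$, and outside it holds by construction. These statements imply every separation of $\mathcal D$ by the semigraphoid axioms (Verma & Pearl, 1988).

Every adjacency of $\mathcal D$ is also present in the MAG of $M'$. Inside $\mathbf U$ this follows from (F1), and the other edges are present by construction. The two MAGs thus have the same adjacencies and a common separating set for each nonadjacent pair. They are equivalent by (F2).

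Now take any valid full-feedback procedure on $\mathbb A_0$. When it requests $a$, perform the restriction of $a$ to $\mathbf U$ and keep the values of $\mathbf U$. Fill in each remaining variable from $a$ if it is set, and from the known kernel otherwise. When the true model is $M$, the simulated transcript has exactly its law under $M'$. The resulting procedure on $\mathbb A_{\rm an}$ is therefore valid and has no larger worst-case cost. The reverse inequalities are immediate. ∎

### B.6 Proof of Proposition 1

Take a valid procedure on $\mathbb A_0$ with worst-case expected cost at most $n+1$. By Markov's inequality, in every model it stops correctly within $4(n+1)$ experiments with probability at least $1/2$.

For a fixed random seed, the procedure is a binary decision tree. At most $16^{n+1}$ recommendations are reachable within that depth, and they can be listed without experiments. With probability at least $1/2$ over the seed, this list contains an $\epsilon$-optimal action.

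Take the union of $\lceil\log_2(2/\delta)\rceil$ independent lists and intersect it with $\mathcal E$. With probability at least $1-\delta/2$, the result still contains an $\epsilon$-optimal action. If it is nonempty, apply (F4) with parameters $(\epsilon,\delta/2)$; otherwise recommend any action. The recommendation is $2\epsilon$-optimal with probability at least $1-\delta$, at the stated cost. ∎
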